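# WRAPPED CAUCHY SPLINES: MÖBIUS-EQUIVARIANT LIKELIHOOD DENSITY ESTIMATION ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend maximum likelihood for the wrapped Cauchy (WC) family to a nonparametric density estimator which commutes with the Möbius maps of the circle. A one-sided bound $\tau$ on a Schwarzian derivative defines increasing classes of densities. The smallest class is the WC family, and every positive $C^2$ density belongs to one of them. On each class, maximum likelihood is a finite convex program. For $n\ge3$ and $0\le\tau\le n^2$, the minimax Kullback–Leibler risk has exact order $n^{-1}+\tau^{2/5}n^{-4/5}$, and maximum likelihood attains it. When $\tau$ is selected with a sufficiently large universal penalty, the estimator satisfies a Kullback–Leibler oracle inequality for every true density, without logarithmic factors. In two heavy-tailed examples it is polynomially better than every estimator with a symmetric unimodal kernel and a global bandwidth.

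*Key Words and Phrases:* Circular data, Wrapped Cauchy distribution, Möbius equivariance, Schwarzian derivative, Convex programming, Oracle inequality.

## 1. Introduction

A density of angles $\theta\in[0,2\pi)$ is usually estimated by averaging kernels centred at the observations. Tsuruta and Sagae (2017) found that the WC kernel gives the mean integrated squared error rate $n^{-2/3}$, against $n^{-4/5}$ for the von Mises (VM) kernel; see also Ameijeiras-Alonso (2024). Their experiments nevertheless favoured the WC kernel for some heavy-tailed and multimodal densities. This raises a question: can the WC shape be used so that the rate is $n^{-4/5}$ and a sharp peak with heavy tails costs nothing?

We answer this through the symmetry of the WC family. Möbius maps turn the uniform density into arbitrarily sharp WC densities (McCullagh (1996)), so an estimator which commutes with these maps is unaffected by such concentration. We construct a scale of invariant classes $\mathcal F_\tau$, $\tau\ge0$, and prove three results.

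1. Maximum likelihood on $\mathcal F_\tau$ is a convex program for every $\tau$. Its solution is a spline whose pieces have the algebraic form of the WC kernel. At $\tau=0$ it is the parametric estimator of Kent and Tyler (1988).
2. For $0\le\tau\le n^2$, it attains the minimax Kullback–Leibler (KL) risk on $\mathcal F_\tau$ up to an absolute constant.
3. A penalized choice of $\tau$ attains all these risks at once. It satisfies a KL oracle inequality with no assumption on the true density.

Higher-order circular estimators have faster rates for a fixed, very smooth density (Georgiadis and Percival (2025), Tsuruta (2026)), but their bounds depend on its concentration. One can also transform the data before smoothing, as Clements et al. (2003) do. Section 4 shows that a Möbius transformation followed by a symmetric unimodal kernel cannot give result 2. Shrinking towards a parametric family through a roughness measure goes back to Silverman (1982).

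The closest earlier models are shape constraints on the line. The class $\mathcal F_{\pi^2}$ is a circular version of the constraint that $f^{-1/2}$ be convex (Koenker and Mizera (2010)), under which Doss and Wellner (2016) obtained the squared Hellinger rate $n^{-4/5}$ in probability. That likelihood problem has been regarded as non-convex (Chen et al. (2021)). For the single value $\tau=\pi^2$, our convexity statement corresponds to the planar case of the dual logarithmic Brunn–Minkowski inequality of Saroglou (2016). The other values of $\tau$ are what connect a parametric family to all smooth positive densities.

The general theory of likelihood estimators controls Hellinger loss (Wong and Shen (1995), Barron et al. (1999)), and we borrow its truncation and penalization devices. Bounds in KL loss usually require a regular log-density (Barron and Sheu (1991), Klopp and Noskov (2026)) or an average of estimators (Yang and Barron (1999)). Here the true density may vanish or be unbounded, and every class is non-compact.

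## 2. Möbius-invariant classes of circular densities

### 2.1. Definition

For $a=\rho e^{i\mu}$ with $|a|<1$, the WC density is

$$K_a(\theta)=\frac1{2\pi}\frac{1-|a|^2}{|e^{i\theta}-a|^2}.$$

A *Möbius map* is a rotation composed with some $M_a(z)=(z+a)/(1+\bar az)$, regarded as a map of angles. We write $M_*f$ for the density of $M\Theta$ when $\Theta$ has density $f$. Thus

$$(M_a)_*f=(f\circ M_a^{-1})\,2\pi K_a. \tag{1}$$

The chord length is $\chi(\theta,\theta')=|e^{i\theta}-e^{i\theta'}|$. The losses

$$\mathrm{KL}(p,f)=\int p\log(p/f),\qquad H^2(p,f)=\int(\sqrt p-\sqrt f)^2\le \mathrm{KL}(p,f)$$

are Möbius invariant. The letters $c$ and $C$ denote positive absolute constants.

**Definition 1** *(Roughness)*

Let $Lg=g''+g/4$. For $\tau\ge0$, the class $\mathcal F_\tau$ consists of the positive continuous densities $f$ for which $g=f^{-1/2}$ satisfies

$$Lg\ge(\pi^2-\tau)g^{-3} \tag{2}$$

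in the sense of distributions. We put $\tau(f)=\inf\{\tau\ge0:f\in\mathcal F_\tau\}$.

For a positive $C^2$ density, (2) reads

$$\pi^2+\frac{2ff''-3f'^2-f^2}{4f^4}\le\tau. \tag{3}$$

Hence $\tau(f)<\infty$ for every such density, whatever its number of modes. Let $F(\theta)=\int_0^\theta f$ for $\theta\in\mathbb R$. The left side of (3) is a normalized Schwarzian derivative of the circle map $e^{i\theta}\mapsto e^{2\pi iF(\theta)}$.

**Definition 2** *(WC spline)*

Given observations $\Theta_1,\dots,\Theta_n$, the WC spline $\hat f_\tau$ is a maximizer of $\sum_i\log f(\Theta_i)$ over $\mathcal F_\tau$.

### 2.2. Theoretical properties

Put $k=\pi^2-\tau$, and let $\sigma$ solve $\sigma''+k\sigma=0$ with $\sigma(0)=0$ and $\sigma'(0)=1$. According as $k$ is positive, zero or negative,

$$\sigma(u)=\frac{\sin(\sqrt k\,u)}{\sqrt k},\qquad u,\qquad\frac{\sinh(\sqrt{-k}\,u)}{\sqrt{-k}}.$$

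This function is positive on $(0,1)$ and increasing on $[0,1/2]$. Its logarithm is strictly concave, because $(\log\sigma)''=-\sigma^{-2}$.

**Proposition 1** *(Invariance and two-point inequality)*

(a) *Each $\mathcal F_\tau$ is invariant under Möbius maps.*

(b) *$\mathcal F_0$ is the WC family.*

(c) *If $f\in\mathcal F_\tau$ and $\theta<\theta'<\theta+2\pi$, then*

$$\chi(\theta,\theta')\sqrt{f(\theta)f(\theta')}\le\sigma\{F(\theta')-F(\theta)\}. \tag{4}$$

The proof is in Appendix-A. Its ingredients are classical: the plane curve attached to a Schwarzian derivative (Ovsienko and Tabachnikov (2005)), and two-point distortion bounds obtained by Sturm comparison (compare Chuaqui and Pommerenke (1999)).

## 3. Properties of the wrapped Cauchy spline

Although (2) is a nonlinear constraint, (4) is convex in the pair $(\log f,F)$. The first theorem shows that imposing (4) at the observations alone loses nothing.

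**Theorem 1** *(Convex program)*

*Let $\tau\ge0$, $n\ge3$ and $\Theta_1<\dots<\Theta_n<\Theta_1+2\pi$. Extend the indices by $\Theta_{i+n}=\Theta_i+2\pi$, $y_{i+n}=y_i$ and $F_{i+n}=F_i+1$. Consider the convex program*

$$\begin{aligned}&\text{maximize }\sum_{i=1}^ny_i\quad\text{over } y\in\mathbb R^n,\ \ F_1<\dots<F_n<F_1+1,\\&\text{subject to }\ \frac{y_i+y_j}2+\log\chi(\Theta_i,\Theta_j)\le\log\sigma(F_j-F_i),\quad i<j<i+n.\end{aligned} \tag{5}$$

(a) *The likelihood attains its maximum on $\mathcal F_\tau$. The relation $y_i=\log f(\Theta_i)$ is a bijection between its maximizers and the optimal vectors $y$ of (5).*

(b) *Each maximizer has knots at a subset of the observations. Between consecutive knots,*

$$f(\theta)=\frac1{\alpha+\beta\cos(\theta-\mu)},\qquad\alpha^2-\beta^2=4(\pi^2-\tau). \tag{6}$$

(c) *The optimal $y$ is unique if $n$ is odd. If $n$ is even, the optimal vectors form a point or a segment.*

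In the case of a segment we take its midpoint. A Möbius map of the data translates the set of optimal vectors, so $\hat f_\tau$ is equivariant: the data $M\Theta_i$ give the estimate $M_*\hat f_\tau$. For $\tau<\pi^2$, each piece (6) is a multiple of a WC density.

**Definition 3** *(Selected WC spline)*

Put

$$r_n(\tau)=n^{-1}+\tau^{2/5}n^{-4/5},\qquad\tau_D=(D-1)^{5/2}n^{-1/2},$$

so that $r_n(\tau_D)=D/n$. Given $A>0$, let $\hat D$ be the smallest maximizer of

$$\sum_{i=1}^n\log\hat f_{\tau_D}(\Theta_i)-AD$$

among the powers of two $D=1,2,4,\dots$ not exceeding $2n$. We set $\hat f=\hat f_{\tau_{\hat D}}$.

This estimator is also equivariant, and it requires $O(\log n)$ convex programs.

**Theorem 2** *(Oracle inequality)*

*There are absolute constants $A_0\ge1$ and $C$ with the following property. Let $n\ge3$, and let $\Theta_1,\dots,\Theta_n$ be i.i.d. with an arbitrary density $p$. For $0\le\tau\le n^2$,*

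$$\mathrm E\,\mathrm{KL}(p,\hat f_\tau)\le C\Big\{\inf_{q\in\mathcal F_\tau}\mathrm{KL}(p,q)+r_n(\tau)\Big\}. \tag{7}$$

*For $A\ge A_0$,*

$$\mathrm E\,\mathrm{KL}(p,\hat f)\le C\inf_{q:\ \tau(q)\le n^2}\big\{\mathrm{KL}(p,q)+A\,r_n(\tau(q))\big\}. \tag{8}$$

From now on we take $A=A_0$ in the definition of $\hat f$.

**Theorem 3** *(Minimax risk)*

*For all $n\ge3$ and $0\le\tau\le n^2$,*

$$c\,r_n(\tau)\le\inf_{\tilde f}\sup_{p\in\mathcal F_\tau}\mathrm E\,\mathrm{KL}(p,\tilde f)\le C\,r_n(\tau),$$

*where the infimum is over all density estimators. Both $\hat f_\tau$ and $\hat f$ attain the upper bound.*

**Corollary 1** *(Adaptation)*

*The KL risk of $\hat f$ has the following properties.*

(a) *It is at most $C/n$ for every WC density.*

(b) *For $0<s\le2$ and $B>0$, it is $O(n^{-2s/(2s+1)})$ uniformly over all Möbius images of densities whose logarithm has Hölder norm of order $s$ at most $B$.*

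(c) *It tends to zero for every density $p$ with $\int p\log p<\infty$.*

Theorem 1 is proved in Appendix-B, Theorem 2 in Appendices C and D, and the other statements in Appendix-E.

## 4. Comparison with kernel estimators

Let $K$ be a symmetric circular density which is nonincreasing in $|\theta|\in[0,\pi]$. This includes the WC and VM kernels with any concentration. For a Möbius map $M$, define

$$\tilde f_{K,M}(\theta)=\frac{M'(\theta)}n\sum_{i=1}^nK(M\theta-M\Theta_i).$$

The ordinary kernel estimator has $M=\mathrm{id}$. We consider two sequences of true densities.

**Example-A** (heavy tail). Let $p=K_\rho$ with $0<1-\rho\le1/n$.

**Example-B** (two modes and heavy tails). Let $p(\theta)\propto(n^{-8}+\sin^2\theta)^{-1/2}$. This is the normalized geometric mean of two WC densities with opposite modes.

**Theorem 4** *(Separation)*

*For all sufficiently large $n$, the bounds in Table 1 hold.*

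Table 1: Lower bounds for kernel estimators and upper bounds for the selected WC spline.

| | Best kernel estimator | Selected WC spline |
|---|---|---|
| Example-A | $\mathrm E\inf_KH^2(p,\tilde f_{K,\mathrm{id}})\ge cn^{-1/2}$ | $\mathrm E\,\mathrm{KL}(p,\hat f)\le C/n$ |
| Example-B | $\mathrm E\inf_{K,M}H^2(p,\tilde f_{K,M})\ge c$ | $\mathrm E\,\mathrm{KL}(p,\hat f)\le C(\log n/n)^{4/5}$ |

The infima are inside the expectations. The lower bounds therefore cover every selector of the kernel and the bandwidth, even one which knows $p$. The proof is in Appendix-E.

## 5. Conclusion

The WC shape supports a nonparametric likelihood method which is convex, Möbius equivariant and adaptively minimax in KL loss on $\mathcal F_\tau$ for $0\le\tau\le n^2$. Its risk is $O(n^{-1})$ on the WC family and $O(n^{-4/5})$ at every positive $C^2$ density. Concentrating the density by a Möbius map does not change the risk.

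The results have limits. Densities which almost vanish on an arc can have large $\tau$, and we claim no optimal rate uniformly over mixtures of arbitrarily sharp components. Our bounds do not exploit more than two derivatives. We have not evaluated $A_0$ or studied the estimator numerically.

## 6. Appendix

We write $k=\pi^2-\tau$, $\Lambda=1+\sqrt\tau$ and $g=f^{-1/2}$. The determinant of two plane vectors is $[v,v']$.

### 6.1. Appendix-A

PROOF OF PROPOSITION 1 (a) AND (c). Differentiation shows that

$$g^2=\alpha+\beta\cos(\theta-\mu)\quad\Longrightarrow\quad g^3Lg=(\alpha^2-\beta^2)/4. \tag{9}$$

The functions $1/K_a$ are exactly those of this form with $\alpha>0$ and $\alpha^2-\beta^2=4\pi^2$. Thus $K_a\in\mathcal F_0$.

The derivative of a Möbius map $M$ is $2\pi K_a$ for some $a$. Hence $m=(M')^{-1/2}$ satisfies $Lm=m^{-3}/4$, and the chain rule gives

$$L\{(g\circ M)m\}=\{(Lg)\circ M\}m^{-3}.$$

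So (2) is invariant, which proves (a).

Now let $f$ be a positive continuous density such that $g'$ has bounded variation. This holds on $\mathcal F_\tau$, where $g''$ is bounded below. Define

$$\gamma(u)=\sqrt{2f(\theta)}\,\big(\cos(\theta/2),\sin(\theta/2)\big),\qquad u=F(\theta).$$

With dots for derivatives in $u$, we have $[\gamma,\dot\gamma]=1$. Each coordinate of $\gamma$ has the form $s/g$ with $Ls=0$. Its $u$-derivative is $gs'-sg'$, whose differential is $-sLg$. Consequently

$$\ddot\gamma+k\gamma=-\nu\gamma, \tag{10}$$

where $\nu$ is the measure $g(Lg-kg^{-3})$ carried to the variable $u$. Thus $f\in\mathcal F_\tau$ if and only if $\nu\ge0$.

Measure $u$ from a given point $\theta$, and put $z(u)=[\gamma(0),\gamma(u)]$. This is the left side of (4). Since $z(0)=0$ and $\dot z(0+)=1$, variation of constants gives

$$z(u)=\sigma(u)-\int_{(0,u)}\sigma(u-t)z(t)\,\nu(dt),\qquad0<u\le1. \tag{11}$$

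The integrand is positive. This proves (c), and shows that equality in (4) forces $\nu=0$ between the two points. ∎

**Lemma 1** *(Normal position)*

*There are an absolute constant $c_0>0$ and a countable subset $\mathcal A$ of the unit disc, with $\sum_{a\in\mathcal A}(1-|a|)^2\le C$, such that $\mathcal N_\tau=\{f\in\mathcal F_\tau:f\ge c_0/\Lambda\}$ has the following properties.*

(a) *Every member of $\mathcal F_\tau$ is $(M_a)_*f_0$ for some $a\in\mathcal A$ and $f_0\in\mathcal N_\tau$.*

(b) *If $f\in\mathcal N_\tau$, then $g''\ge-C\Lambda^2g^{-3}$, $|(1/f)'|\le C\Lambda$ and $|\log f|\le C\Lambda$.*

(c) *If $f\in\mathcal N_\tau$ and $\tau\le1$, then $g=K_b^{-1/2}+\psi$, where $|b|\le1-c$, $|\psi|+|\psi'|\le C\tau$ and $\psi''\ge-C\tau$.*

Parts (a) and (c) at $\tau=0$ complete the proof of Proposition 1 (b).

PROOF. (a) Möbius maps act transitively on cyclically ordered triples. So every member of $\mathcal F_\tau$ is $M_*f$ for an $f\in\mathcal F_\tau$ which gives mass $1/3$ to each of three fixed arcs of length $2\pi/3$.

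Let the corresponding $g$ attain its maximum $g_0$ at $\theta_0$. Since $g'$ has no downward jumps, $g'(\theta_0)=0$. Suppose that $g_0^4\ge1280\tau$. Wherever $g\ge g_0/4$, (2) gives $g''\ge-0.3g_0$. By continuation,

$$g(\theta_0+t)\ge g_0(1-0.15t^2)>g_0/4,\qquad|t|\le2\pi/3.$$

This range contains one of the three arcs, so $1/3\le(2\pi/3)\,16g_0^{-2}$. Hence $g_0^2\le C\Lambda$ in all cases, that is, $f\ge c/\Lambda$.

Let $\mathcal A$ be a maximal $1$-separated set for the hyperbolic metric. Euclidean discs of radius $c(1-|a|)$ around its points are disjoint, which gives the summability. Choose $a\in\mathcal A$ within hyperbolic distance $1$ of $M(0)$. The derivative of $M_a^{-1}M$ lies between two positive absolute constants. Therefore $f_0=(M_a^{-1}M)_*f\ge c_0/\Lambda$.

(b) Since $g^4\le C\Lambda^2$, (2) gives $g''\ge-Bg^{-3}$ with $B=C\Lambda^2$. Suppose that $g(\theta_1)=g_1$ and $g'(\theta_1)=v>\sqrt{2B}/g_1$. As long as $g'\ge v/2$ to the right of $\theta_1$, the total decrease of $g'$ is at most

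$$\int_0^\infty B(g_1+vt/2)^{-3}dt=\frac B{vg_1^2}<\frac v2.$$

So $g'$ stays above $v/2$ forever, contradicting periodicity. The reflected argument treats negative slopes, and we obtain $|(1/f)'|=2|gg'|\le C\Lambda$. Equivalently,

$$|(\log f)'|\le C\Lambda f. \tag{12}$$

Integrating from a point where $f=1/(2\pi)$ bounds $|\log f|$.

(c) By (b), $c\le f\le C$ and $|g'|\le C$. Take $u=1$ in (11). Since $z(1)=0$,

$$\int_{(0,1)}\sigma(1-t)z(t)\,\nu(dt)=\sigma(1)\le C\tau.$$

The integrand is at least $c$ on $[1/4,3/4]$, and the starting point is arbitrary. Hence $\nu$ has total mass at most $C\tau$.

Choose $\alpha,\beta_1,\beta_2$ by

$$\alpha+\beta_1=g(0)^2,\qquad\beta_2=2g(0)g'(0+),\qquad\alpha-\beta_1=(4\pi^2+\beta_2^2)/g(0)^2.$$

Then $g_*=(\alpha+\beta_1\cos\theta+\beta_2\sin\theta)^{1/2}$ equals $K_b^{-1/2}$, and $|b|\le1-c$ because $\alpha\le C$. The difference $\psi=g-g_*$ has zero initial value and slope, and

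$$\psi''=-\psi/4+\pi^2(g^{-3}-g_*^{-3})-\tau g^{-3}+\nu/g.$$

Gronwall's inequality gives $|\psi|+|\psi'|\le C\tau$. Since $\nu\ge0$, the same equation gives $\psi''\ge-C\tau$. ∎

### 6.2. Appendix-B

PROOF OF THEOREM 1. Let $\Psi$ be the inverse of $\sigma$ on $[0,1/2]$. The function $t\mapsto\Psi(e^t)$ is strictly convex, being the inverse of an increasing strictly concave function. Put

$$z_{ij}=\chi(\Theta_i,\Theta_j)e^{(y_i+y_j)/2}.$$

A *polygon* is a subset of at least two observations in cyclic order. Its edges join consecutive vertices, and a polygon with two vertices has two edges. Its *mass* is the sum of $\Psi(z_{ij})$ over its edges. Let $\mathcal Y$ be the set of $y$ for which all $z_{ij}\le\sigma(1/2)$ and every polygon has mass at most $1$. This set is closed and convex.

*Step 1: necessary conditions.* By (4), every $f\in\mathcal F_\tau$ gives a feasible point of (5). At any feasible point, the constraints for $(i,j)$ and $(j,i+n)$ give

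$$\Psi(z_{ij})\le\min\{F_j-F_i,\,1-F_j+F_i\}. \tag{13}$$

Summing along polygons shows that $y\in\mathcal Y$.

*Step 2: interpolation.* We show that for each $y\in\mathcal Y$ some $f\in\mathcal F_\tau$ has $f(\Theta_i)\ge e^{y_i}$ for all $i$.

Add to all $y_i$ the largest constant which keeps $y$ in $\mathcal Y$. Then some polygon has mass $1$. Indeed, otherwise the two-vertex polygons would give $z_{ij}<\sigma(1/2)$, and every constraint would be strict. Fix a polygon of mass $1$, and put

$$v_i=\sqrt2\,e^{y_i/2}\big(\cos(\Theta_i/2),\sin(\Theta_i/2)\big).$$

On an edge $(i,j)$ of mass $m\le1/2$ we have $[v_i,v_j]=\sigma(m)$. Define there

$$\gamma(u)=\frac{\sigma(m-u)v_i+\sigma(u)v_j}{\sigma(m)},\qquad0\le u\le m. \tag{14}$$

Then $\ddot\gamma+k\gamma=0$ and $[\gamma,\dot\gamma]=1$. Join the edges, and set $f=|\gamma|^2/2$ at the angle $\theta=2\arg\gamma$. Since $du=f\,d\theta$, this is a positive continuous density. It equals $e^{y_i}$ at the vertices.

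Suppose that an observation inside the edge $(i,j)$ had $v_l=t\gamma(u)$ with $t>1$. Inserting it would replace $m$ by

$$\Psi\{t\sigma(u)\}+\Psi\{t\sigma(m-u)\}>m,$$

which is impossible. Hence $f(\Theta_l)\ge e^{y_l}$ for every $l$.

It remains to check that $\nu\ge0$ at each vertex $l$. Let $i,j$ be its neighbours, let $m_1,m_2$ be the adjacent edge masses, and put $m=m_1+m_2$. The jump of $\dot\gamma$ is $-\nu_lv_l$, where $\nu_l$ is the atom of $\nu$. Solving (10) across the vertex gives

$$[v_i,v_j]=\sigma(m)-\nu_l\sigma(m_1)\sigma(m_2).$$

So we need $[v_i,v_j]\le\sigma(m)$. If the polygon has two vertices, this reads $0\le\sigma(1)$.

Otherwise, deleting $l$ shows that $\Psi(z_{ij})\le m$, and the triangle $\{i,l,j\}$ shows that $\Psi(z_{ij})\le1-m$. The first bound settles the case $m\le1/2$. The second settles $m>1/2$, because

$$\sigma(m)-\sigma(1-m)=2\sigma'(1/2)\sigma(m-1/2)\ge0.$$

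Thus $f\in\mathcal F_\tau$.

*Step 3: existence and form.* On $\mathcal Y$, the sums $y_i+y_j$ with $i\ne j$ are bounded above. Averaging over $j$ bounds $(n-2)y_i+\sum_ly_l$ above. Since $n\ge3$, the upper level sets of $\sum_ly_l$ in $\mathcal Y$ are compact, and the maximum is attained. By Steps 1 and 2, this problem, the program (5) and the likelihood problem have the same optimal vectors $y$.

Let $f$ maximize the likelihood. Its vector $y$ has a polygon of mass $1$. Along any such polygon, (13) forces $\Psi(z_{ij})=F(\Theta_j)-F(\Theta_i)$ on every edge. So equality holds in (4), $\nu$ vanishes inside the edges, and $f$ is given by (14). This proves (a).

The points $\lambda_1v_i+\lambda_2v_j$ of (14) satisfy

$$\lambda_1^2+2\sigma'(m)\lambda_1\lambda_2+\lambda_2^2=1. \tag{15}$$

Hence $1/f$ is a quadratic form in $\cos(\theta/2)$ and $\sin(\theta/2)$ on each edge. With (9), this proves (b).

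*Step 4: uniqueness.* Let $y\ne y'$ be optimal, and take a polygon of mass $1$ for their midpoint. By strict convexity, it has mass $1$ for both vectors, and $y_i+y_j=y_i'+y_j'$ on every edge. Thus $y'-y$ alternates in sign along the vertices with constant modulus. The modulus is nonzero by Step 3, so the number of vertices is even.

Along the segment from $y$ to $y'$, the ends of an edge move as $e^tv_i$ and $e^{-t}v_j$, while $m$ stays fixed. For an observation $\Theta_l$ inside that edge, (15) gives

$$1/f(\Theta_l)=b_1e^{-2t}+b_2+b_3e^{2t},\qquad b_1,b_3>0,\quad b_2\ge0.$$

Then $\log f(\Theta_l)$ would be strictly concave along the segment. But it is the $l$th coordinate of the optimal vector, which is affine. Hence every observation is a vertex. So $n$ is even and $y'-y$ is a multiple of $((-1)^i)_i$, which proves (c). ∎

### 6.3. Appendix-C

Let $d(f,f')=\|\log f-\log f'\|_\infty$, which is Möbius invariant. We call each set $(M_a)_*\mathcal N_\tau$ a *patch*.

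We use the following bound of Bronshtein (1976). The convex functions on $[0,1]$ which are bounded by $1$ and $1$-Lipschitz can be covered by $\exp(C\varepsilon^{-1/2})$ sets of uniform diameter $\varepsilon$. After adding a quadratic and rescaling, it applies to bounded Lipschitz functions whose second derivative is bounded below.

**Lemma 2** *(Entropy)*

*Let $p$ be any density, $\eta>0$ and $0<\varepsilon\le1$. The members $f$ of a patch with $H(p,f)\le\eta$ can be covered by $N$ sets of $d$-diameter $\varepsilon$, where*

$$\log N\le C\{\sqrt{\tau/\varepsilon}+\log(2+\eta/\varepsilon)\}.$$

PROOF. By invariance it suffices to consider $\mathcal N_\tau$.

Suppose that $\tau\le1$, and use Lemma 1 (c). Here $d$ is comparable to the uniform distance between the functions $g$. The functions $\psi$ have entropy at most $C\sqrt{\tau/\varepsilon}$. Since $b=\int e^{i\theta}K_b$, the parameter $b$ lies within $2\eta+C\tau$ of $\int e^{i\theta}p$. Also $b\mapsto K_b^{-1/2}$ is Lipschitz for $|b|\le1-c$. Covering the possible values of $b$ gives the bound.

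Suppose that $\tau>1$. Choose an absolute constant $B$ such that $1/f$ is bounded by $B\Lambda$ and is $B\Lambda$-Lipschitz. Bisect the circle repeatedly, stopping at an arc $I$ once $B\Lambda|I|\le\inf_I1/f$. The parent of a terminal arc fails this test, so

$$B\Lambda|I|\le1/f\le4B\Lambda|I|\quad\text{on }I.$$

Each terminal arc therefore has mass at least $1/(4B\Lambda)$. The partition is a binary tree with at most $4B\Lambda$ leaves, and there are at most $e^{C\Lambda}$ such trees.

Rescale a terminal arc to $[0,1]$ and divide $g$ by $\sqrt{\Lambda|I|}$. By Lemma 1 (b), the resulting function lies between $c$ and $C$, is $C$-Lipschitz, and has second derivative at least $-C$. Applying Bronshtein's bound on each arc gives $\log N\le C\Lambda\varepsilon^{-1/2}$. ∎

Let $P$ and $P_n$ be the true and the empirical distributions, also used to denote expectations. For a positive density $f$, put

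$$\ell_f=\log(p/f),\qquad\ell_f^\flat=\min(\ell_f,2),\qquad\mathcal E(f)=P\ell_f^\flat.$$

Write $\mathcal E(f)=\int(p\ell_f^\flat-p+f)$. The integrand is at least $(\sqrt p-\sqrt f)^2$, and it is at least $p$ where $\ell_f>2$. Therefore

$$H^2(p,f)\le\mathcal E(f)\le\mathrm{KL}(p,f),\qquad P(\ell_f>2)\le\mathcal E(f). \tag{16}$$

Let $\varphi(x)=e^{-x}-1+x$. From $Pe^{-\ell_f^\flat}\le1+P(\ell_f>2)$ we get $P\varphi(\ell_f^\flat)\le2\mathcal E(f)$. For $x\le2$ and $0<t\le1$, we have $x^2\le4\varphi(x)$ and $\varphi(tx)\le2t^2\varphi(x)$. Hence

$$P(\ell_f^\flat)^2\le8\mathcal E(f),\qquad Pe^{-\ell_f^\flat/16}\le\exp\{-3\mathcal E(f)/64\}. \tag{17}$$

**Lemma 3** *(Truncated likelihood)*

*Let $1\le D\le2n$, $\tau=\tau_D$ and $x\ge0$. With probability at least $1-e^{-x}$, all $f$ in a given patch satisfy*

$$\mathcal E(f)\le2P_n\ell_f^\flat+C(D+x)/n.$$

PROOF. Put $\delta=\sqrt{D/(2n)}\le1$, so that $\sqrt{\tau/\delta}\le2D$. Split the patch into the shells

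$$j\delta^2\le\mathcal E(f)<(j+1)\delta^2,\qquad j=0,1,\dots.$$

By (16) and Lemma 2, shell $j$ contains a $\delta$-net for $d$ whose log-cardinality is at most $C\{D+\log(j+2)\}$.

Fix a net point $f'$ and $y>0$. By (17) and Markov's inequality, with probability at least $1-e^{-y}$,

$$(P-P_n)\ell_{f'}^\flat\le\mathcal E(f')/4+16y/n.$$

Let $Z$ be the supremum of $(P-P_n)(\ell_f^\flat-\ell_{f'}^\flat)$ over the $f$ in the patch with $d(f,f')\le\delta$. These $f$ satisfy $H(f,f')\le\delta$, and truncation does not increase uniform distances. Dudley's entropy bound (van der Vaart and Wellner (1996, Section 2.14)) and Lemma 2 give

$$\mathrm EZ\le\frac C{\sqrt n}\int_0^\delta\{\sqrt{\tau/\varepsilon}+\log(2+\delta/\varepsilon)\}^{1/2}d\varepsilon\le\frac{CD}n.$$

Changing one observation changes $Z$ by at most $2\delta/n$. By the bounded differences inequality, $Z\le C(D+y)/n$ with probability at least $1-e^{-y}$.

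Take $y=x+C\{D+\log(j+2)\}$ with $C$ large, and sum over the net points and shells. With probability at least $1-e^{-x}$, for every $j$ and every $f$ in shell $j$,

$$(P-P_n)\ell_f^\flat\le\mathcal E(f)/4+C\{D+x+\log(j+2)\}/n.$$

Since $\delta^2\ge1/(2n)$, the logarithmic term is at most $j\delta^2/4+C/n\le\mathcal E(f)/4+C/n$. Rearranging proves the lemma. ∎

### 6.4. Appendix-D

PROOF OF THEOREM 2. We prove (8). The same argument gives (7) when the set of candidates $D$ is replaced by the single number $nr_n(\tau)$.

Fix $q$ with $\Delta=\mathrm{KL}(p,q)<\infty$ and $\tau(q)\le n^2$. Choose a candidate $D^*\le2nr_n(\tau(q))$ with $q\in\mathcal F_{\tau_{D^*}}$. By equivariance we may assume that $q\in\mathcal N_{\tau_{D^*}}$. Every candidate satisfies $1+\sqrt{\tau_D}\le CD$, so we may replace $\Lambda$ by $CD$ in Lemma 1.

Write $\hat f=(M_a)_*f_0$ as in Lemma 1 (a). Put $R(a)=-\log(1-|a|)$, $\ell=\ell_{\hat f}$ and $\ell_0=\ell_q$.

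*Step 1: the position of the patch.* Define

$$W=\binom n2^{-1}\sum_{i<j}\log\frac2{\chi(\Theta_i,\Theta_j)}\ \ge0.$$

Take three points on the circle whose smallest mutual chord is $\chi_0$. At least two of them have distance at least $\chi_0/2$ from $a$. So the product of the three values of $2\pi K_a$ is at most $8(1-|a|)(2/\chi_0)^4$. Averaging the logarithm over triples of observations gives

$$3P_n\log(2\pi K_a)\le\log8-R(a)+12W.$$

The uniform density belongs to every class, so $P_n\log(2\pi\hat f)\ge0$. By (1) and Lemma 1 (b), $\hat f\le e^{C\hat D}K_a$. It follows that

$$R(a)\le C(\hat D+W). \tag{18}$$

The entropy inequality $Pv\le\Delta+\log\int qe^v$, with $v=\frac12\log\{2/\chi(\theta,\cdot)\}$ and $q\le e^{CD^*}$, gives

$$\mathrm EW\le C(\Delta+D^*). \tag{19}$$

*Step 2: the truncated loss.* Apply Lemma 3 to each candidate $D$ and each $a'\in\mathcal A$, with $x$ replaced by $x+D+2R(a')+C$. Since $\sum_De^{-D}\le1$ and $\sum_{a'}e^{-2R(a')}\le C$, there is a random variable $X\ge0$ with $\Pr(X>x)\le e^{-x}$ such that, by (18),

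$$\mathcal E(\hat f)\le2P_n\ell^\flat+C_1(\hat D+W+X)/n.$$

Here $C_1$ is absolute. The definition of $\hat f$ gives

$$P_n\ell+A\hat D/n\le P_n\ell_0+AD^*/n.$$

Take $A_0=\max(C_1,1)$, and use $\ell=\ell^\flat+(\ell-2)_+$. We obtain

$$\mathcal E(\hat f)+P_n(\ell-2)_++\frac{\hat D}n\le CY,\qquad Y=(P_n\ell_0)_++\frac{AD^*+W+X}n. \tag{20}$$

*Step 3: the region where $\hat f$ is too small.* Put $w=\{\log(q/\hat f)-3\}_+$. Let $\xi(\theta)\ge0$ be the supremum of $P(I)-2P_n(I)$ over arcs $I$ with an endpoint at $\theta$. Define

$$\Xi=1+n\Big\{\int\xi q\,d\theta+\xi(0)+\xi(\pi)\Big\}.$$

We claim that

$$Pw\le2P_nw+C\,\Xi\,(D^*+\hat D+W)/n. \tag{21}$$

Let $\mu=\arg a$, with $\mu=0$ if $a=0$. Choose $\theta_1\in\{0,\pi\}$ at angular distance at least $\pi/2$ from $\mu$. Since $\mathcal A$ is countable, almost surely neither point is an observation. Follow either of the two arcs from $\mu$ to $\theta_1$, and take derivatives in that direction.

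The function $\log K_a$ is nonincreasing up to the antipode of $\mu$. Beyond the antipode we have $|e^{i\theta}-a|\ge1$, so its derivative is at most $2\le CD^*q$. By (1) and (12), the derivative of $\log(\hat f/K_a)$ is bounded in modulus by $C\hat D\hat f$, and that of $\log q$ by $CD^*q$. Since $\hat f<q$ wherever $w>0$,

$$w'\ge-C(D^*+\hat D)q\quad\text{a.e. on the arc.}$$

Moreover $w(\theta_1)\le C(D^*+\hat D+W)$, by Lemma 1 (b) and (18).

On this arc let $S(\theta)=(P-2P_n)([\mu,\theta])$, and let $\underline S$ be its running infimum. Then $\underline S$ is nonincreasing and $0\le S-\underline S\le\xi$. Integration by parts gives

$$\int w\,dS\le\int w\,d(S-\underline S)\le w(\theta_1)\xi(\theta_1)+C(D^*+\hat D)\int\xi q\,d\theta.$$

Adding the two arcs proves (21).

We also need moments of $\Xi$. If $n\xi(\theta)>x$, then for some $j\ge0$ one of the two arcs of probability $(x+2j)/n$ starting at $\theta$ contains at most $j$ observations. By the binomial Chernoff bound,

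$$\Pr\{n\xi(\theta)>x\}\le2\sum_{j\ge0}e^{-(x+2j)/8}.$$

Replacing two observations changes $\Xi$ by at most an absolute constant. Therefore

$$\mathrm E\,\Xi^2\le C,\qquad\mathrm E(\Xi\mid\Theta_i,\Theta_j)\le C. \tag{22}$$

*Step 4: expectation.* We have the pointwise inequalities

$$\ell\le\ell^\flat+2\cdot1\{\ell>2\}+(\ell_0-1)_++w,\qquad w\le(\ell-2)_++(-\ell_0-1)_+.$$

Since $(|x|-1)_+\le\varphi(x)$ and $P\varphi(\ell_0)\le\Delta$, we also have $P(|\ell_0|-1)_+\le\Delta$. Combining these facts with (16), (20) and (21) gives

$$\mathrm{KL}(p,\hat f)\le\Delta+2P_n(-\ell_0-1)_++C\,\Xi Y.$$

The middle term has expectation at most $2\Delta$. By (19) and (22),

$$\mathrm E(\Xi X)\le C,\qquad\mathrm E(\Xi W)\le C(\Delta+D^*).$$

Finally split $\ell_0=\ell_0^\flat+(\ell_0-2)_+$. Use the Cauchy–Schwarz inequality with (16) and (17) for the first part, and the conditional bound in (22) for the second. This gives

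$$\mathrm E\{\Xi(P_n\ell_0)_+\}\le C(\Delta+\sqrt{\Delta/n})\le C(\Delta+1/n).$$

Hence $\mathrm E\,\mathrm{KL}(p,\hat f)\le C(\Delta+AD^*/n)$, which proves (8). ∎

### 6.5. Appendix-E

PROOF OF THEOREM 3. The upper bounds follow from Theorem 2. It suffices to prove the lower bound for $H^2$.

Le Cam's two-point bound for $K_0$ and $K_{c/\sqrt n}$ gives $c/n$. We may therefore assume that $m=\lfloor\tau^{2/5}n^{1/5}\rfloor\ge1$. Note that $m\le n$.

Fix a nonzero smooth function $\psi$ supported in $(0,2\pi)$, with $\int\psi=0$ and $|\psi|\le1$. For $\epsilon\in\{-1,1\}^m$, let

$$p_\epsilon(\theta)=\frac1{2\pi}\Big\{1+\eta\sum_{j=0}^{m-1}\epsilon_j\psi(m\theta-2\pi j)\Big\},\qquad\eta=c_1\sqrt{m/n}.$$

By (3), $\tau(p_\epsilon)\le C\eta m^2\le\tau$ when $c_1$ is small. Changing one sign changes the density on one cell only, by a squared Hellinger distance of order $\eta^2/m=c_1^2/n$. Assouad's lemma (Tsybakov (2009, Section 2.7)) gives the lower bound $cm/n$. ∎

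PROOF OF COROLLARY 1. Part (a) is (8) with $q=p$.

For (b), equivariance reduces the claim to the Hölder ball itself. Convolve $\log p$ with an even smooth mollifier of width $h$, exponentiate and normalize. The resulting $q$ satisfies

$$\|\log(p/q)\|_\infty=O(h^s),\qquad\|(\log q)''\|_\infty=O(h^{s-2}).$$

Hence $\mathrm{KL}(p,q)=O(h^{2s})$. The left side of (3) for $q$ is at most $\pi^2+(\log q)''/(2q^2)$, so $\tau(q)=O(h^{s-2})$. Take $h=n^{-1/(2s+1)}$. Then $\tau(q)\le n^2$ for large $n$, and (8) gives the rate.

For (c), truncate $\log p$ to $[-T,T]$, and approximate the result boundedly and almost everywhere by smooth functions $v$. With $q=e^v/\int e^v$,

$$\mathrm{KL}(p,q)=P\log p-Pv+\log\int e^v,$$

which can be made arbitrarily small. Each such $q$ has finite $\tau(q)$, so (8) applies for large $n$. ∎

PROOF OF THEOREM 4. The upper bound in Example-A is Corollary 1 (a). In Example-B the normalizing constant has order $\log n$, and $|(\log p)''|\le C/(n^{-8}+\sin^2\theta)$. So $\tau(p)\le C\log^2n$, and (8) applies.

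For the lower bounds, let $\tilde P$ be the distribution with density $\tilde f_{K,M}$. For every set $E$,

$$H^2(p,\tilde f_{K,M})\ge\max\{\tilde P(E)/2-P(E),\ P(E)/2-\tilde P(E)\}.$$

Let $I$ be an arc with $P(I)\ge c_1$. Let $\omega$ be the mass which $K$ gives to the centred arc of length $|MI|$. By unimodality, $\tilde P(I)\le\omega$.

Given a set $J$, take the arcs of length $|MI|$ centred at the points $M\Theta_i$ with $\Theta_i\in J$. Let $E$ be the union of their preimages under $M$. Then $\tilde P(E)\ge\omega P_n(J)$. Using the set $I$ if $\omega\le c_1/4$, and the set $E$ otherwise, we obtain

$$H^2(p,\tilde f_{K,M})\ge c_1P_n(J)/8-P(E). \tag{23}$$

In Example-A, put $h=1-\rho$. The density is comparable to $h/(h^2+\theta^2)$ on $[-\pi,\pi]$. Take $M=\mathrm{id}$, $I=[-h,h]$ and $J=\{|\theta|\ge Bh\sqrt n\}$. Then $P(E)\le CP_n(J)/B^2$. For a large absolute constant $B$, the right side of (23) is at least $cP_n(J)$ for every $K$. Since $P(J)\ge cn^{-1/2}$ for large $n$, the claim follows.

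In Example-B, write $M'=2\pi K_a$. If $\operatorname{Re}a\le0$, then $M'$ varies by a factor of at most $16$ on $[-1/2,1/2]$. Take $I=[-n^{-3},n^{-3}]$ and $J=[1/n,1/4]$. Both have probability at least $c_1$ for large $n$. The set $E$ consists of at most $n$ arcs of length at most $Cn^{-3}$, on which $p\le Cn$. Hence $P(E)\le C/n$.

If $\operatorname{Re}a>0$, rotate $I$ and $J$ by $\pi$. Thus

$$\inf_{K,M}H^2(p,\tilde f_{K,M})\ge c\min\{P_n(J),P_n(J+\pi)\}-C/n.$$

The expectation of the right side is bounded below by a positive constant for large $n$. ∎
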